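# Stochastic bursting near threshold in delay-coupled FitzHugh–Nagumo neurons: a percolation limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the statistics of delay-induced bursts in finite networks of identical FitzHugh–Nagumo neurons. We take the limit of slow recovery, with noise intensity proportional to the recovery rate and couplings close to the firing threshold. For all-or-none excitatory synapses, and delays comparable to the time between spontaneous spikes, the spike trains converge to a Poisson process of directed percolation clusters. One feedback loop gives the leader–follower process of Zheng and Pikovsky, with an explicit follower probability. For a neuron with several loops, the limiting bursts are almost surely finite at small follower probabilities if and only if the delays are rationally independent. For bursts evoked by a kick, we determine which functions in a class of monotone feedbacks give a geometric burst length. Linear feedback does not.

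## I. Introduction

An excitable system with noise and delayed feedback is not Markovian, and its theory usually starts from a reduced model with a few discrete states [1,2]. Zheng and Pikovsky [3] proposed a particularly simple reduction for a theta-neuron. Spontaneous spikes, the *leaders*, form a Poisson process, and every spike induces a *follower* one delay later with a fixed probability $p$. They supported this picture by simulations. They expected it to hold for the FitzHugh–Nagumo system whenever the time scales are well separated, and hoped to extend it to networks.

In a network, pulses that have travelled along different routes can arrive together. The same authors treated rings, where this does not happen [4], and later placed the followers on a lattice, assuming that the probabilities of overlapping pulses add [5]. Directed percolation has been found in a binary process with two delays [6], in a laser experiment [7], and in a discrete avalanche model [8]. To our knowledge, no burst process of this kind has been derived from the FitzHugh–Nagumo equations.

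Here we give such a derivation. Throughout, the recovery rate $\eta$ tends to zero, the noise intensity is proportional to $\eta$, and the couplings lie within $O(\eta^{2/3})$ of the firing threshold.

1. For identical neurons with all-or-none excitatory synapses, and delays on the scale of the spontaneous interspike interval, we find the limit of the spike trains on any finite network (Theorem 1). A single pulse induces a spike with a Tracy–Widom probability, and coinciding pulses induce one surely.
2. In this limit, whether bursts end depends on the arithmetic of the delays (Theorem 2). With rationally independent delays they end if the follower probabilities are small. For one neuron with several loops, any integer relation between the delays permits endless bursts, however small these probabilities are.
3. Separation of time scales alone does not imply the leader–follower law (Theorem 3). With linear feedback and a delay that is a large power of $1/\eta$, a spike evoked by a kick has, in the limit, either no follower or infinitely many.

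We use the sample-path approach to slow–fast systems, where this noise scaling at a fold is well known [9], and the pathwise approach to metastability [10]. The link between a Riccati diffusion and the Tracy–Widom laws is due to Ramírez, Rider and Virág [11].

Section II introduces the model and treats a single neuron. Section III derives the point process and describes its bursts. The probability to induce a spike is computed in Section IV, which also treats graded feedback. Section V concludes.

## II. Model formulation

Consider a finite directed graph, with loops and parallel edges allowed. Neuron $j$ obeys

$$
du_j=[\phi(u_j)-w_j+I_j]\,dt+\sigma\,dW_j,\qquad dw_j=\eta u_j\,dt,\qquad
I_j(t)=\sum_{e:\,i\to j}\epsilon_e\,g\big(u_i(t-\tau_e)\big). \tag{1}
$$

The $W_j$ are independent Brownian motions, $\sigma=\sqrt{2D}$, and

$$
\phi(u)=-ku+au^2-u^3/3,\qquad k=a^2-1,\qquad 1<a<2 .
$$

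This is the usual FitzHugh–Nagumo system with its rest state moved to the origin.

The cubic $\phi$ has zeros $0<b<A$ and a local minimum at $\rho=a-1$. With the threshold current $I_*=-\phi(\rho)$,

$$
\phi(\rho+y)+I_*=y^2-y^3/3. \tag{2}
$$

At $w=0$ the excited voltage is therefore $A$ without input, and $A_*=\rho+3>A$ under the input $I_*$.

We fix $\beta>0$ and real numbers $z_e$, and let $\eta\to0$ with

$$
D=\frac{2\rho\eta}{\beta},\qquad \epsilon_e\,g(A)=I_*+z_e\nu^2,\qquad \nu=(\rho\eta)^{1/3}. \tag{3}
$$

Fix levels $b<\theta_1<\theta_2<A$. A *spike* is a first passage of $u$ to $\theta_1$ after a visit to $(-\infty,\rho/2]$. The function $g$ is smooth and nondecreasing. We call it *all-or-none* if $g=0$ for $u\le\theta_1$ and $g=1$ for $u\ge\theta_2$.

The positive constants $c,C,K$ do not depend on $\eta$, and "bounded" means bounded uniformly in $\eta$. We write w.h.p. for "with probability tending to one".

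### A. Nearly deterministic case

Consider one neuron with a continuous input $I(t)$, and put $h=I-w$ and $\kappa=\eta^{0.45}$. Note that $\sigma\ll\kappa\ll\nu$. We call the noise *calm* on a time interval if

$$
\sigma|W(t)-W(s)|\le\kappa\sqrt{1+|t-s|}
$$

for all $s,t$ in it. By a Gaussian union bound, this holds w.h.p. on an interval that starts at a stopping time and whose length is a fixed power of $1/\eta$.

Let $\xi$ solve $d\xi=-\xi\,dt+\sigma\,dW$, starting from zero. For calm noise, integration by parts gives $\xi=O(\kappa)$, and

$$
\frac{d}{dt}(u-\xi)=\phi(u)+h+\xi .
$$

Two rules follow when $u$ and $h$ are bounded.

* **(R1)** If $u$ passes upward through a fixed interval around a level $u'$, then $\phi(u')+h\ge-o(1)$ at some moment of the passage. For a downward passage, $\phi(u')+h\le o(1)$ at some moment.
* **(R2)** While $\phi+h$ is bounded away from zero on an interval of voltages, $u$ crosses that interval in bounded time, in the direction of the drift, and cannot cross back.

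We call a function $f$ *almost nonincreasing* if $f(t)\le f(s)+o(1)$ uniformly in $s\le t$. We call a neuron *quiet* if $u=O(\kappa)$ and $w=O(\kappa^2)$.

**Lemma 1.** *Let the noise be calm, and let the input and the initial state be bounded.*

*(a) The state stays bounded. If only $w$ is bounded initially, the same holds after unit time.*

*(b) If $I$ is almost nonincreasing, so is $h^+=\max(h,0)$. Moreover, for fixed $0<c_1<c_2$, the voltage cannot then go from $c_2$ down to $c_1$ and back to $c_2$.*

*(c) Let $I=0$, or more generally $I=\gamma\bar u+O(\kappa^2)$, where $\gamma$ is a bounded constant and $(\bar u,\bar w)$ is a quiet neuron. Then the neuron is quiet from time $\eta^{-2}$ on.*

*Proof.* (a) While $w$ is bounded, the cubic term keeps $u$ bounded, and gives $|u|\le C(1+t^{-1/2})$ from any initial value. If $w$ exceeds a large constant, (R2) makes $u$ negative in bounded time, after which $w$ decreases. The overshoot is $O(\eta)$. Large negative $w$ is treated in the same way.

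(b) Fix $\delta>0$. If $h\ge\delta$ on $[s,t]$, then by (R2) $u$ exceeds a positive constant after a bounded time, so $w(t)\ge w(s)-O(\eta)$. Applying this from the last time at which $h\le\delta$, if there is one, we get $h(t)\le\max(h(s),\delta)+o(1)$ for all $s\le t$. This proves the first claim.

For the second, choose $u',u''\in(c_1,c_2)$ with $\phi(u'')<\phi(u')$. By (R1), $h\le-\phi(u')+o(1)$ at some moment of the descent, and $h\ge-\phi(u'')-o(1)$ at some moment of the ascent. So $h$ rises by a fixed amount. This is impossible if $u\ge0$ in between, because $w$ then does not decrease.

Otherwise $u$ has descended through all small positive levels. Then $h\le o(1)$ at some moment by (R1), and hence ever after. Since $\phi<0$ on $(0,b)$, (R1) forbids the ascent.

(c) Here $I=o(1)$, so (b) applies. While $h\ge\delta$, the variable $w$ grows at a rate of order $\eta$ after a bounded time. Hence $h\le2\delta$ from a time $O(1/\eta)$ on. Since $w$ is bounded, $u$ visits $(-\infty,\rho/4]$ within a further time $O(1/\eta)$. For small $\delta$, (R1) then keeps it below $\rho/2$.

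From then on, $x=u-\xi$ and $w$ satisfy

$$
\dot x=-\tilde k(t)x-w+f_1,\qquad \dot w=\eta(x+f_2),\qquad c\le \tilde k(t)\le C, \tag{4}
$$

with $f_1,f_2=O(\kappa)$. For a small fixed $c_0>0$, the form $E=\eta x^2+w^2+2c_0\eta xw$ is comparable to $\eta x^2+w^2$ and obeys

$$
\dot E\le-c\eta E+C\eta(f_1^2+f_2^2). \tag{5}
$$

Thus $w=O(\kappa)$, and by (4) also $u=O(\kappa)$, after time $\eta^{-3/2}$.

To improve the bound on $w$, put $M=kw+\eta u-\gamma\bar w=kw+O(\kappa^2)$. By (1),

$$
dM=-\frac{\eta}{k}\,[M+O(\kappa^2)]\,dt+\eta\sigma\,dW .
$$

Calm noise contributes $O(\kappa\eta^{1/2})=O(\kappa^2)$ to the solution. Hence $w=O(\kappa^2)$ after time $\eta^{-2}$. ∎

### B. Noisy case without coupling

Now let $I=0$, and let $\zeta$ be the time of the first spike. We define the spontaneous rate $\lambda$ by $\mathbb P(\zeta>1/\lambda)=e^{-1}$, for a neuron started at the origin.

**Lemma 2.** *The rate $\lambda$ is smaller than any power of $\eta$. For initial states tending to the origin:*

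*(a) $\sup_{t\le\zeta}|w(t)|\to0$ in probability;*

*(b) uniformly in $t\ge2\eta^{-2}$, w.h.p. either $\zeta\le t$ or the neuron is quiet at time $t$;*

*(c) $\lambda\zeta$ converges in law to a unit exponential variable.*

Part (a) ensures that spontaneous spikes have full size. It needs care, because $w$ grows while $u$ lingers near the unstable branch.

*Proof.* (a) Fix a small $\delta$, and let $\zeta'$ be the first time that $u=\theta_1$ or $|w|=\delta$. We work before $\zeta'$. From any state, $u$ is bounded after unit time w.h.p., and one large noise increment then produces a spike. So $\zeta'$ occurs within two time units with probability at least $e^{-C/\eta}$. Therefore $\zeta'\le e^{2C/\eta}$ w.h.p.

*Lower bound on $w$.* For $M=kw+\eta u$ we have

$$
dM=\eta\,[au^2-u^3/3+\eta u/k-M/k]\,dt+\eta\sigma\,dW .
$$

For $u\le\theta_1$, the first three terms in the bracket sum to at least $-C\eta^2$. Up to $o(1)$, $M$ is thus bounded below by an Ornstein–Uhlenbeck process of variance $O(\eta^2)$. This process reaches $-k\delta/2$ with probability at most $e^{-c/\eta^2}$ per unit time. Since $kw\ge M-\eta\theta_1$, w.h.p. $w(\zeta')\ne-\delta$.

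*Visits to the unstable branch.* Let $b(w)$ be the middle root of $\phi(u)=w$, and put $x=u-b(w)$ and $r=\eta^{0.1}$. For $\rho\le u\le\theta_1$,

$$
dx=[q(t)x+O(\eta)]\,dt+\sigma\,dW,\qquad c\le q(t)\le C .
$$

From $|x|=\gamma\ge K\sigma$, the distance $|x|$ doubles in bounded time, without first halving, except with probability $4e^{-c\gamma^2/\eta}$. For large $K$, these errors sum to less than $1/2$ over successive doublings.

Now let $K\sigma\le\gamma\le r$ and start from $x\ge-\gamma$. For a large constant $K'$, the event $|\sigma W(t)-K'\gamma t|\le\gamma$ on $[0,1]$ has probability at least $e^{-C\gamma^2/\eta}$. It keeps $x\ge-2\gamma$ and brings $x$ above $\gamma$. So, with probability at least $\frac12e^{-C\gamma^2/\eta}$, the time $\zeta'$ comes within $C\log(1/\eta)$ and before $u$ returns to $\rho$. Symmetrically, from $x\le\gamma$ the same bound holds for reaching $\rho$ or $\zeta'$ within that time.

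Let a *visit* begin when $x$ reaches $-r$. Let it end at $\zeta'$, or at the first moment at least one time unit later when $u\le\rho$. Taking $\gamma=r$, we see that the expected number of visits is at most $\exp(C\eta^{-0.8})$. Taking $\gamma=K\sigma$, we see that a visit lasts longer than $\eta^{-0.9}$ with probability at most $\exp[-c\eta^{-0.9}/\log(1/\eta)]$. Hence w.h.p. no visit is that long.

*Upper bound on $w$.* Call an interval $[n,n+1]$ $\gamma$-*rough* if $\sigma W$ oscillates on it by more than $\gamma$. Let $\gamma$ be $r^2$ or a small constant. The probability that some window of length $1/\eta$ before time $e^{2C/\eta}$ meets more than $K/\gamma^2$ such intervals is at most

$$
e^{2C/\eta}\big(8\eta^{-1}e^{-c\gamma^2/\eta}\big)^{K/\gamma^2},
$$

which tends to zero for large $K$.

Between two visits, $u$ climbs from $\rho$ to $(\rho+b)/2$ against a drift of order one. This requires a $\gamma$-rough interval with a small constant $\gamma$, and different climbs require different intervals. So every window meets $O(1)$ visits, and $O(\eta^{-0.4})$ intervals that are $r^2$-rough.

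Suppose that $w\ge\delta/2$. Outside visits the drift of $u$ is then at most $-cr$ for $u\ge-2c_\delta$, with some $c_\delta>0$. A stretch of length $C/r$ without visits or $r^2$-rough intervals therefore ends with $u\le-c_\delta$. Consequently, on any interval of length at most $1/\eta$ where $w\ge\delta/2$, we have $u\le-c_\delta$ except during a total time $O(\eta^{-0.9})$.

If $w(\zeta')=\delta$, let $s$ be the later of $\zeta'-1/\eta$ and the last time that $w=\delta/2$. Then

$$
w(\zeta')-w(s)\le o(1)-c_\delta\,\eta(\zeta'-s).
$$

The left side is nonnegative for the first choice of $s$ and equals $\delta/2$ for the second. Both cases are contradictory, so $\zeta'=\zeta$ w.h.p.

(b) Apply part (a) and Lemma 1(a,c) on $[t-2\eta^{-2},t]$.

(c) A neuron started near the origin stays below $\rho/2$ while the noise is calm, by Lemma 1(b) and (R1). So $\zeta$ exceeds any power of $1/\eta$ w.h.p. It is also finite w.h.p., and it has no atoms at finite times because $u(t)$ has a density. Thus $\lambda$ exists and is smaller than any power of $\eta$.

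Drive two such neurons with the same noise. Their difference obeys (4) with $f_1=f_2=0$, so by (5) it is $O(e^{-c/\eta})$ at time $\eta^{-2}$. Over the next time unit, choose a cubic polynomial $\psi(t)$ such that $(u+\dot\psi/\eta,\,w+\psi)$ starts at the second neuron and ends at the first one, $(u,w)$. This pair solves (1) with $W$ changed by an adapted drift that is $o(1)$ while $u$ is bounded. By Girsanov's theorem, the two laws of $\zeta$ differ by $o(1)$ in total variation.

Together with (b), this shows that $S(t)=\mathbb P(\zeta>t)$ satisfies $S(t+s)=S(t)S(s)+o(1)$, uniformly for $t\ge2\eta^{-2}$ and $s\ge0$. Hence $S(t/\lambda)\to e^{-t}$ for rational $t>0$, and by monotonicity for all $t>0$. ∎

## III. Delay and noise induced bursting as a percolation process

### A. Point process model

Let $B$ be a Brownian motion, and let $T\in(0,\infty]$ be the time at which the solution of

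$$
dY=(Y^2+z-s)\,ds+\frac{2}{\sqrt\beta}\,dB,\qquad Y(0)=-\infty, \tag{6}
$$

explodes to $+\infty$. We use the following facts from Ref. [11] (Theorems 1.2 and 1.3, and Section 3). First,

$$
p_\beta(z):=\mathbb P(T<\infty)=\mathbb P(\mathrm{TW}_\beta\ge-z), \tag{7}
$$

where $\mathrm{TW}_\beta$ has the Tracy–Widom law of index $\beta$. Second, both tails of this law are positive, so $p_\beta$ takes values in $(0,1)$. It is nondecreasing, with limits $0$ and $1$. Third, for each $z$, almost surely $Y(s)/\sqrt s\to-1$ on the event $T=\infty$.

Given numbers $d_e>0$, put $p_e=p_\beta(z_e)$ and define the *burst process*, initially empty, by the following rules.

* Each neuron produces leaders according to a Poisson process of unit rate.
* A spike of neuron $i$ at time $t$ sends a pulse along every edge $e:i\to j$. It arrives at time $t+d_e$.
* A neuron that receives exactly one pulse at a given time, along $e$, spikes with probability $p_e$.
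* A neuron that receives two or more pulses at the same time produces exactly one spike.

All random choices are independent. A *burst* consists of a leader and its descendants. Almost surely, different bursts never meet.

**Theorem 1.** *Consider (1) on a finite graph, with all-or-none $g$, the scaling (3), zero initial history, and delays $\tau_e=d_e/\lambda$ with fixed $d_e>0$. As $\eta\to0$, the spike trains, with time measured in units of $1/\lambda$, converge jointly in law on every bounded interval to the burst process.*

For one neuron with one loop, the limit is the process of Ref. [3], with $p$ given by (7).

*Proof.* We first describe single events under calm noise, and then join them.

*Shape of a pulse.* Let a neuron spike at time $t_0$ with $w(t_0)=o(1)$. Assume that its input is almost nonincreasing after a time $t_0+o(1/\eta)$, and vanishes after $t_0+O(\eta^{-2})$.

We have $I\ge0$, and $\phi>0$ near $[\theta_1,\theta_2]$. So (R2) gives $u\ge\theta_2$ on $[t_0+K,\,t_0+c/\eta]$. By Lemma 1(b) there is no second spike, and $g(u)$ is almost nonincreasing after $t_0+K$. For the latter claim, apply the lemma to a fine partition of $[\theta_1,\theta_2]$. By Lemma 1(c), the neuron is quiet after $t_0+O(\eta^{-2})$.

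The output $g(u)$ therefore rises from zero to one in bounded time, equals one for a time of order $1/\eta$, is then almost nonincreasing, and vanishes after a time $O(\eta^{-2})$. We call such a signal a *pulse*. By Lemma 2(a), a spontaneous spike emits a pulse w.h.p.

*One incoming pulse.* Let a pulse reach a quiet neuron along $e$. During its rise, $0\le I\le I_*+o(1)$. By (2), at the end of the rise $u$ lies in $[-o(1),\rho-c]$, and $w=o(\nu^2)$. The input is then constant for a time of order $1/\eta$.

Apply the Proposition of Section IV A, with fast variable $u$ and slow variable $w-z_e\nu^2$. With probability $p_e+o(1)$, the voltage reaches a fixed level above $\rho$ after a time $O(1/\nu)$. By (2) and (R2), the neuron spikes a bounded time later with $w=o(1)$, and it emits a pulse.

Otherwise, w.h.p. $u$ stays near $\rho$ for a time $\delta/\eta$. At the end of this time $u\le\rho+\nu$ and $h\le I_*-c\delta$. By Lemma 1(b), the bound on $h$ persists up to $o(1)$. So by (R1), $u$ cannot pass a small interval just above $\rho$. The neuron emits nothing and becomes quiet again.

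*Several incoming pulses.* Let at least two pulses reach a quiet neuron, with onsets $O(1/\nu)$ apart. After the last rise, $I\ge2I_*-o(1)$, while still $w=o(1)$. By (R2) the neuron spikes within a bounded time, if it has not done so already. The total input is almost nonincreasing after the last rise. Hence the neuron spikes exactly once and emits a pulse.

*Succession of events.* Assign to each pulse a nominal arrival time, namely the time of its leader plus the delays along its route. An *episode* starts at a spontaneous spike or at a nominal arrival time, and lasts $\eta^{-3}=o(1/\lambda)$. We argue by induction over episodes.

After an episode all neurons are quiet, and until the next one they are independent and receive no input. By Lemma 2(c), their spontaneous spikes come after asymptotically independent unit exponential times. The next episode starts at the first of these times or at the next nominal arrival, whichever is earlier.

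At that moment, all neurons other than a spontaneously spiking one are quiet w.h.p. This follows from Lemma 2(b), since the moment is either known in advance or determined by an independent neuron. The noise is calm throughout the episode w.h.p.

Actual onsets differ from nominal ones by finitely many latencies, each $O(1/\nu)$ in probability. So the responses are those found above. They are conditionally independent, because the inputs during an episode are determined by the past and the neurons have independent noises.

Finally, only finitely many sums of the $d_e$ lie in a bounded interval, and the leader times have continuous limit laws. Hence the number of episodes is bounded in probability, and w.h.p. they do not overlap. The induction reproduces the four rules. ∎

### B. Finite and infinite bursts

A burst is a directed percolation cluster. Call a pair (edge, arrival time) a *bond*, and declare bonds open independently with probabilities $p_e$. A neuron spikes when it receives a pulse along an open bond, or when it receives at least two pulses.

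**Theorem 2.** *Consider the burst process on a graph with $m$ edges, with all $p_e\in(0,1)$.*

*(a) Let the $d_e$ be rationally independent. Bursts are almost surely finite if $\max_e p_e<m^{-m}$. If no neuron lies on two different directed cycles, they are almost surely finite for all $p_e$. If some neuron does, a burst started there is infinite with positive probability when all $p_e$ are close to one.*

*(b) For one neuron with $m$ loops and rationally dependent $d_e$, a burst is infinite with positive probability for all $p_e$.*

*(c) For one neuron with two loops and irrational $d_1/d_2$, the number $\Sigma$ of spikes in a burst satisfies*

$$
\mathbb P(\Sigma=\infty)=\frac{(p_1+p_2-1)^+}{p_1p_2},\qquad
\mathbb E\,\Sigma=\frac{(1-p_1)(1-p_2)}{(1-p_1-p_2)^2}\quad\text{if } p_1+p_2<1 .
$$

*If $p_1+p_2=1$, then $\mathbb P(\Sigma>s)\asymp s^{-1/3}$ as $s\to\infty$.*

The contrast between (a) and (b) parallels Toom's criterion for the stability of monotone automata [12]. The cluster in (c) is that of compact directed percolation, whose statistics are known [13–15]. We include their short derivation.

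*Proof.* Let the leader occur at time zero.

(a) Every spike time has a unique representation $\sum_e n_ed_e$. So every route from the leader to that spike uses the edge $e$ exactly $n_e$ times. Put $N=\sum_e n_e$ and choose $e$ with $n_e\ge N/m$.

Trace a route backward from the spike. At a spike with several incoming pulses, follow one that did not come along $e$. At a spike with one incoming pulse, follow that pulse, whose bond must be open. On the resulting route, every step along $e$ is open.

There are at most $m^N$ routes of $N$ steps, and $m$ choices of $e$. With $p=\max_e p_e$, a spike of generation $N$ therefore exists with probability at most $m^{N+1}p^{N/m}$. This tends to zero for $p<m^{-m}$.

If no neuron lies on two cycles, every strongly connected component is a single cycle or a neuron without a loop. Treat the components in topological order. Each receives finitely many pulses from upstream. After the last of these there are no coincidences in it, so each of its finitely many circulating pulses dies after a geometric number of laps.

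Now let two different cycles pass through the leader's neuron, with total delays $P_1$ and $P_2$. Associate the time $iP_1+jP_2$ with $(i,j)\in\mathbb Z_+^2$. Call a step from $(i,j)$ good if all bonds of the corresponding lap are open. The edge-count vectors of the two cycles are linearly independent, so laps that start at distant lattice points share no bond. Good steps thus form a field with finite range of dependence, and with density near one when the $p_e$ are near one. Such a field dominates an independent field of density near one [16], and the latter has an infinite oriented path from the origin with positive probability [17].

(b) An integer relation gives two finite sequences of loops that have no loop in common and have the same total delay $P$. Let $S_1$ and $S_2$ be their sets of partial sums, extended to the whole line with period $P$. The set $S=S_1+S_2$ is periodic and locally finite.

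Every $s\in S$ has two predecessors $s-d_e$ and $s-d_{e'}$ in $S$, with $e\ne e'$. They are obtained by stepping back in either summand. Also, every $s\in S$ with $s\ge2P$ is a sum of delays.

With positive probability, all of the finitely many bonds reachable by time $2P+\max_e d_e$ are open. Then every point of $S$ in $[2P,\,2P+\max_e d_e]$ carries a spike. By induction, every later point of $S$ receives two pulses and carries a spike too.

(c) Identify the time $n_1d_1+n_2d_2$ with $(n_1,n_2)$. Suppose that the spikes on the diagonal $n_1+n_2=N$ form an interval of $X_N\ge1$ sites. On the next diagonal, $X_N-1$ consecutive sites receive two pulses. The two adjacent sites receive one pulse each, along different loops.

So the spikes again form an interval, and $X_N$ is a random walk started at $1$ and absorbed at $0$. It steps up with probability $q_+=p_1p_2$ and down with probability $q_-=(1-p_1)(1-p_2)$. The gambler's ruin formula gives the survival probability $(1-q_-/q_+)^+$.

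If $\Delta=q_--q_+=1-p_1-p_2>0$, optional stopping for $X_N$ gives the mean duration $1/\Delta$. For $X_N^2$ it gives $2\Delta\,\mathbb E\Sigma=1+(q_++q_-)/\Delta$. Hence $\mathbb E\Sigma=q_-/\Delta^2$.

If $\Delta=0$, the walk reaches $n$ with probability $1/n$. It then stays above $n/2$ for $n^2$ steps with probability bounded below. Conversely, its expected time at each positive level is bounded, so the expected area before it leaves $(0,n)$ is $O(n^2)$. Thus $c/n\le\mathbb P(\Sigma\ge n^3/2)\le C/n$. ∎

## IV. Probability to induce a spike

### A. Passage through the fold

For use in Section IV B we allow several fast and slow variables:

$$
dx=F(x,w)\,dt+d\Xi,\qquad dw=\eta\,G(x,w)\,dt, \tag{8}
$$

with smooth $F,G$ and a continuous noise $\Xi$. Let $F(x_*,0)=0$. At this point let $F_x$ have a simple zero eigenvalue, all other eigenvalues having negative real parts. Assume that its right and left null vectors $v$ and $\ell$ satisfy

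$$
\ell v=1,\qquad \ell F_{xx}(v,v)=2,\qquad \alpha:=-\ell F_wG>0 .
$$

The last condition says that recovery moves the system away from threshold. Put $y=\ell(x-x_*)$ and $\nu=(\alpha\eta)^{1/3}$. For one neuron $\alpha=\rho$, in agreement with (3).

Call a point *admissible* if its orbit under the frozen equation $\dot x=F(x,0)$ converges to $x_*$, but not exponentially fast. For one neuron, every $u<\rho$ is admissible by (2).

**Proposition.** *Assume the following.*

* *W.h.p. the components of $\Xi$ are calm on $[0,1/\eta]$, and $x(0)$ is within $o(1)$ of a fixed compact set of admissible points.*
* *$\ell\,\Xi(t)=2\nu\beta^{-1/2}B(\nu t)$, where $B$ is a Brownian motion.*
* *In probability, $w(0)=O(\nu^2)$ and $\ell F_ww(0)/\nu^2=z+o(1)$, where $z$ has a fixed law and is independent of $B$.*

*Let $T$ be given by (6). For small $r>0$, and then small $\delta>0$, the following hold w.h.p.*

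*(i) If $T<\infty$, the solution reaches a point $x_*+rv+O(r^2)$ with $y=r$ at time $(T+o(1))/\nu$. It is within $o(1)$ of $x_*$ for all but $o(1/\nu)$ of the preceding time.*

*(ii) If $T=\infty$, it stays within $O(r)$ of $x_*$ from a bounded time until $\delta/\eta$, and $y(\delta/\eta)\le\nu$.*

The proof is pathwise, so the initial state may depend on the noise.

*Proof.* Discarding an event of arbitrarily small probability, we may assume that $z$ and $w(0)/\nu^2$ are bounded.

*Reduction to one variable.* Write $x=x_*+yv+x^\perp$ with $\ell x^\perp=0$, and put $\omega(t)=|w(0)|+\eta t$. Subtract from $x$ the process $\xi=O(\kappa)$ driven by $\Xi$, as in Section II A, and mark the new coordinates by tildes. Put $Q=\tilde y^2+\omega+\kappa$. Near $x_*$, in a norm adapted to the stable eigenvalues,

$$
\frac{d}{dt}|\tilde x^\perp|\le-c|\tilde x^\perp|+C(Q+|\tilde x^\perp|^2),\qquad
\dot Q\ge-C|\tilde y|\,(Q+|\tilde x^\perp|^2). \tag{9}
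$$

Choose $C_1$ large, and then $r$ and $\delta$ small. By (9), the inequality $|\tilde x^\perp|\le C_1Q$ is preserved while $|y|\le r$ and $t\le\delta/\eta$.

The bounds (9) also hold for the frozen equation, with $Q=y^2$. An orbit that converges to $x_*$ and eventually stays in $|x^\perp|\ge C_1y^2$ therefore converges exponentially. So an admissible orbit enters $|x^\perp|<C_1y^2$ arbitrarily close to $x_*$. There $\dot y\ge y^2/2$, and convergence forces $y<0$.

By compactness and continuous dependence, after a bounded time the solution of (8) has $-r/2<y<-c$ and $|\tilde x^\perp|\le C_1Q$. From then on, until $|y|=r$ or $t=\delta/\eta$, Taylor expansion gives

$$
dy=(y^2+\ell F_ww+R)\,dt+\ell\,d\Xi,\qquad
|R|\le C\big[|y|^3+|y|(\omega+\kappa)+\omega^2+\kappa^2\big], \tag{10}
$$

$$
\ell F_w\dot w=-\alpha\eta\,[1+O(|y|+\omega+\kappa)]. \tag{11}
$$

For small $\delta$ the drift in (10) is positive on $[-r,-r/2]$, so an exit can occur only at $y=r$.

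*Bounded rescaled times.* Put $s=\nu t$, $\hat B=2\beta^{-1/2}B$ and $Z=y/\nu-\hat B$. The initial stretch takes a time $o(1)$ in $s$. Fix $S$, and restrict to an event on which $\hat B$ is bounded on $[0,S]$. There $\omega=O(\nu^2)$.

For large $K$, (10) gives $Z^2/4\le dZ/ds\le4Z^2$ whenever $|Z|\ge K$. So the time $s$ spent in this region before the exit is $O(1/K)$. Outside it, $y=o(1)$ and $R=o(\nu^2)$. By (11), $\ell F_ww/\nu^2=z-s+o(1)$ uniformly.

It follows that $\Theta=\arctan Z$ starts at $-\pi/2+o(1)$ and satisfies

$$
\frac{d\Theta}{ds}=(\sin\Theta+\hat B\cos\Theta)^2+(z-s)\cos^2\Theta
$$

up to an error that tends to zero in $L^1$. Without the error this is Eq. (6). Its right side is Lipschitz in $\Theta$ and equals one at $\pi/2$. By Gronwall's inequality, the rescaled exit time is $T+o(1)$ when $T<S$, and $y/\nu=Y(S)+o(1)$ at $s=S$ when $T>S$. Since $S$ is arbitrary, this proves (i).

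*No late escape.* On $T=\infty$ we have $Y(S)<-1$, except on an event whose probability vanishes as $S\to\infty$. So we may assume that $y<0$ at $s=S$. By (10) and (11), for large $S$ the drift of $y/\nu$ is at most $-s/2$ whenever $0\le y\le\nu$ and $S\le s\le\nu\delta/\eta$. A passage of $y$ from $0$ to $\nu$ would then require

$$
\hat B(s')-\hat B(s)\ge1+(s'^2-s^2)/4\qquad\text{for some } S\le s<s' .
$$

For $s\in[n,n+1]$ this has probability at most $Cn^2e^{-cn}$, and the sum over $n\ge\lfloor S\rfloor$ vanishes as $S\to\infty$. This proves (ii). ∎

### B. Graded feedback

We now drop the all-or-none assumption and take one neuron with one loop. Let $g$ be smooth and nondecreasing, with

$$
g(0)=0,\qquad g(\rho)<g(A),\qquad g\ \text{concave on }[A,\infty). \tag{12}
$$

This includes $g(u)=u$. We keep the scaling (3), and let $\tau=\eta^{-q}$ with a fixed $q>2$.

A kick evokes the leader: the history is zero for $t<0$, and $(u,w)(0)=(\theta_1,0)$. The number $L$ of followers is the supremum of those $n\ge0$ for which $u$ reaches $\theta_1$ in each interval $[j\tau,\,j\tau+\eta^{-1/2}]$, $1\le j\le n$.

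**Theorem 3.** *Under these assumptions, the following limits hold as $\eta\to0$, for every fixed $n\ge1$.*

*(a) Let $g(A_*)>g(A)$. Put $\chi=I_*g'(A)/[g(A)|\phi'(A)|]$ and $\alpha=\rho+\chi A$. Then*

$$
\mathbb P(L\ge n)\to p_{\beta'}(z'),\qquad
\beta'=\frac{\beta\alpha}{\rho(1+\chi^2)},\qquad z'=z\Big(\frac\rho\alpha\Big)^{2/3}.
$$

*This limit does not depend on $n$.*

*(b) Let $g(A_*)=g(A)$. Put $\rho_0=\rho$, and define $\rho_j\in[0,\rho)$ for $j\ge1$ by $\phi(\rho_j)+I_*g(\rho_{j-1})/g(A)=0$. Then $\mathbb P(L\ge n)\to\mathbb P(T_1,\dots,T_n<\infty)$. Here $T_n$ is the explosion time of (6), driven by a fresh Brownian motion, with $z$ replaced by*

$$
z_n=z-\sum_{j=1}^{n-1}\frac{\rho_{n-j}}{\rho}\,T_j . \tag{13}
$$

*(c) The limit law of $L$ is geometric if and only if $g(A_*)=g(A)$ and $g(\rho)=0$.*

*Proof.* Cut the trajectory into rows $u_n(t)=u(n\tau+t)$, $0\le t\le\tau$, as in the space–time representation of delay systems [18]. Row $n$ is a neuron with its own noise $W_n$ and with input $\epsilon g(u_{n-1})$, where $u_{-1}=0$.

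Fix $N$. The noise is calm in rows $0,\dots,N$ w.h.p. By Lemma 1(a,c) and induction, row $n$ is bounded, and it is quiet for $t\ge(n+1)\eta^{-2}$. Hence rows $1,\dots,N$ start quiet.

The rows form a system (8), with fast variables $u_0,\dots,u_N$. The slow variables are $w_0,\dots,w_N$ and the constant $\epsilon-\epsilon_*$, where $\epsilon_*=I_*/g(A)$.

To check admissibility we use one observation. Let a frozen row start below $\rho$, with an input that is at most $I_*$ and tends to $I_*$. Then the row converges to $\rho$. By comparison with (2), its distance from $\rho$ is at least $c/(1+t)$.

(a) Use rows $0$ and $1$, with $x_*=(A,\rho)$, $v=(0,1)$ and $\ell=(\chi,1)$. The point $(\theta_1,0)$ is admissible, since the frozen $u_0$ increases to $A$. We have $-\ell F_wG=\rho+\chi A$, and $\ell\,\Xi=\sigma(\chi W_0+W_1)$. So the Proposition applies with $\beta'$ and $z'$, and row $1$ spikes in time with probability $p_{\beta'}(z')+o(1)$.

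If it does, $u_1$ comes close to $A_*$ after a time $O(1/\nu)$. The input of row $2$ then exceeds $I_*$ by a fixed amount, while all $w_j=o(1)$ up to time $\eta^{-1/2}$. By (R2), row $2$ rises above $A_*$ in bounded time and stays there up to time $\eta^{-1/2}$. The same argument applies to each further row.

(b) By (12), $g$ is constant on $[A,\infty)$. For $1\le n\le N$ consider the equilibrium

$$
x_*^{(n)}=(A,A_*,\dots,A_*,\rho,\rho_1,\dots,\rho_{N-n}),
$$

with $\rho$ in row $n$. The Jacobian is triangular. Its row $n$ vanishes, and its other diagonal entries are negative. So $\ell$ is the $n$th coordinate vector, $v_j=0$ for $j<n$, and

$$
\alpha=\rho,\qquad \ell F_ww=z\nu^2-w_n .
$$

The initial point $(\theta_1,0,\dots,0)$ is admissible for $x_*^{(1)}$. Indeed, the observation applies to row $1$. The later rows have inputs at most $\epsilon_*g(\rho)<I_*$, so they stay below $\rho$ and converge to the $\rho_j$.

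Likewise, for small $r$ the exit points $x_*^{(n-1)}+rv+O(r^2)$ are admissible for $x_*^{(n)}$. The rows before $n-1$ return to their stable equilibria. Row $n-1$ starts at $\rho+r$ with input $I_*-O(r^4)$, because $g'$ vanishes at $A$ and $A_*$. It therefore rises to $A_*$. The observation applies to row $n$, and the later rows behave as before.

We can thus apply the Proposition to the folds one after another. The $n$th passage, for $n\ge2$, starts when $u_{n-1}$ first reaches $\rho+r$. This time depends only on $W_0,\dots,W_{n-1}$, so the Brownian motion that drives the passage is independent of the earlier ones.

During the $j$th passage, row $n>j$ stays near $\rho_{n-j}$ for a time $(T_j+o(1))/\nu$. Since $\eta=\nu^3/\rho$, its slow variable gains $\nu^2[\rho_{n-j}T_j/\rho+o(1)]$. This gives (13). The burst ends at the first $n$ with $T_n=\infty$.

(c) The law in (a) is not geometric, since $0<p_{\beta'}(z')<1$. In case (b), if $g(\rho)=0$, then $\rho_j=0$ for $j\ge1$ and the limit is $p_\beta(z)^n$.

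If $g(\rho)>0$, then $\rho_1>0$ and $z_2=z-\rho_1T_1/\rho<z$. The time $T_1$ takes arbitrarily large finite values with positive probability, because Brownian motion has full support on finite intervals. Since $p_\beta$ is nondecreasing and $p_\beta(-\infty)=0<p_\beta(z)$, the conditional probability of the second follower is strictly below that of the first. ∎

## V. Conclusions

In the slow-recovery, near-threshold limit (3), the leader–follower description of Ref. [3] is exact for a FitzHugh–Nagumo neuron with one all-or-none loop and a delay of order $1/\lambda$. For evoked bursts with graded feedback, two effects break it. An unsaturated synapse transmits the larger amplitude of an induced spike. A synapse that responds below threshold transmits the latency of the previous spike.

On a network with all-or-none synapses, coinciding pulses turn the bursts into percolation clusters. A single neuron with two incommensurate loops already has a phase transition in the limit process. With rationally dependent delays, it has no subcritical phase at all.

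These results are asymptotic and give no rate of convergence. In particular, an infinite burst of the limit process corresponds to a burst of (1) that outlasts any fixed number of delays as $\eta\to0$. Its lifetime at fixed $\eta$ remains open, as do the statistics of spontaneous leaders under graded feedback.
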